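\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm}
\usepackage{enumitem}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
{\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\lin}{lin}

\begin{document}

\title{Representing Polyhedral Regions\\ by Functions with Minimal Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a polyhedral region in $\R^n$, we ask for the least $r$ such that some linear combination of maxima of $r$ affine-linear functions is positive inside the region and negative outside, except on finitely many hyperplanes. We attach to the region a number $k$, computed from oriented flags by linear programming, and prove that $k\le r\le k+2$. Both bounds are attained, and some regions need $r=n+1$. If the boundary has a triangulation with vertices in general position, then the worst case drops to $2\lfloor\log_2(n+2)\rfloor$, up to an additive error of at most~$2$.
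\end{abstract}

\begin{IEEEkeywords}
Piecewise-linear function, maxout network, decision region, threshold degree, oriented flag.
\end{IEEEkeywords}

\section{Introduction}

A function has \emph{arity at most $r$} if it is a linear combination of maxima of at most $r$ affine-linear functions. These are the functions computed by maxout networks with one hidden layer of rank~$r$. Wang and Sun~\cite{WS} proved that every continuous piecewise-linear (CPWL) function on $\R^n$ has arity at most $n+1$, and $\max(0,x_1,\dots,x_n)$ attains this bound~\cite{HBDS,KMPS}. Koutschan, Ponomarchuk, and Schicho~\cite{KPS} determined the minimal arity of each individual CPWL function. It exceeds by one the critical flag length, which is the largest length of an oriented flag along which the iterated jump of the gradient is nonzero. The hierarchy by arity is therefore strict, while the hierarchy of ReLU networks by depth is now known to collapse to two hidden layers~\cite{BHRSY,Zim}.

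When a function is used as a classifier, only its sign matters. So we ask: what is the minimal arity among all CPWL functions with a prescribed sign? As in~\cite{KPS}, we disregard finite unions of hyperplanes.

Oriented flags answer this question as well, up to an error of one. We define the \emph{flag degree} $k$ of a sign pattern by a finite system of linear inequalities. Theorem~\ref{thm:main} states that the minimal arity is $k$, $k+1$, or $k+2$, and Example~\ref{ex:geom} shows that no combinatorial invariant gives a shorter range in general. Some regions need the full arity $n+1$, but this requires a degenerate position. Theorem~\ref{thm:gp} states that the worst case for regions with vertices in general position is $2\log_2 n+O(1)$, however many faces they have.

The closest earlier work is by Schicho, Tewari, and Warren~\cite{STW}, who treat arity two. They characterize the planar cones that are positivity sets of such functions, and they give a necessary condition in every dimension. The analogous question for one hidden layer of threshold units was studied in the plane by Gibson and by Brightwell, Kenyon, and Paugam-Moisy, see~\cite{BKP}. We are not aware of earlier results for higher arity. Our tools include the filtration of piecewise-constant functions by degree, which Varchenko and Gelfand~\cite{VG} introduced and related to flags, and the threshold degree of Minsky and Papert~\cite{MP}.

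Section~\ref{sec:flags} introduces colorings and their flag degree. Section~\ref{sec:main} compares the flag degree with the minimal arity and shows that the comparison is sharp. Section~\ref{sec:gp} deals with regions in general position.

\begin{Example}\label{ex:intro}
Let $u_1,u_2,u_3\in\R^2$ be unit vectors with sum zero. The lines perpendicular to them cut the plane into six sectors. If three consecutive sectors are to be positive and the others negative, then a linear function suffices. If just one sector is to be positive, then the minimal arity is two. Finally, let the signs alternate, as for
\[
 s_0(u)\coloneqq-\sgn(u_1\cdot u)-\sgn(u_2\cdot u)-\sgn(u_3\cdot u).
\]
If $G$ has arity two, then $G(u)-G(-u)$ is linear near the origin. If $G$ had the sign $s_0$, this linear function would be positive at $u_1$, $u_2$, and $u_3$, which is impossible (compare~\cite{STW}). So the minimal arity is three. All three patterns have flag degree one.
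\end{Example}

\section{Colorings and flags}
\label{sec:flags}

Following~\cite{KPS}, \emph{almost everywhere} means outside a finite union of hyperplanes, and a \emph{piecewise-constant} (PC) function is a locally constant function that is defined almost everywhere. We put $\sgn 0\coloneqq0$ and $[m]\coloneqq\{1,\dots,m\}$.

\begin{Definition}
A \emph{coloring} is a PC function $s\colon\R^n\dashrightarrow\{-1,0,1\}$. A function $G$ \emph{realizes} $s$ if $s(x)G(x)>0$ for almost all $x$ with $s(x)\ne0$. The \emph{arity} $\ar(s)$ is the least $r\ge1$ such that a function of arity at most $r$ realizes~$s$.
\end{Definition}

The color $0$ marks the points where no sign is prescribed, for instance those outside a given input domain.

\begin{Definition}
A PC function has \emph{degree at most $k$} if it equals almost everywhere a polynomial of degree at most $k$ in the signs of finitely many nonzero affine-linear functions. The \emph{threshold degree} $\thr(s)$ is the least degree of a PC function that realizes~$s$.
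\end{Definition}

Both definitions allow arbitrary affine-linear functions, which need not be related to the boundary of the region. To obtain a finite problem, we first homogenize. Let $d\coloneqq n+1$ and $V\coloneqq\R^{d}$, and identify $\R^n$ with the hyperplane $x_0=1$. Affine-linear functions become linear forms. We extend $s$ to the half-space $x_0>0$ constantly along rays, and by $0$ to the half-space $x_0<0$.

Fix nonzero linear forms $\ell_1,\dots,\ell_m$ that span $V^*$, such that $s$ is defined and constant on each chamber of their arrangement. A \emph{flat} is a subspace $L_S\coloneqq\bigcap_{i\in S}\ker\ell_i$, where $S\subseteq[m]$. A \emph{cell} is a maximal set on which all $\sgn\ell_i$ are constant.

\begin{Definition}
A \emph{step} is a pair $a=(L,L')$ of flats with $L\subset L'$ and $\dim L'=\dim L+1$. For each step we fix a vector $v_a\in L'\setminus L$. A \emph{flag} $\Phi$ is a chain of flats $0=L_0\subset\dots\subset L_d=V$, with steps $a_i=(L_{i-1},L_i)$, together with orientations $\varepsilon_1,\dots,\varepsilon_d\in\{\pm1\}$. Its \emph{step vector} $e(\Phi)$ has the entries $e_{a_i}(\Phi)\coloneqq\varepsilon_i$, and $e_a(\Phi)\coloneqq0$ for all other steps~$a$.
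\end{Definition}

These are the oriented flags of~\cite{KPS} that have full length and consist of flats, read in reverse order. To a flag we attach the points
\[
 x_\Phi(\delta)\coloneqq\sum_{i=1}^d\delta^i\varepsilon_iv_{a_i},\qquad\delta>0.
\]
Let $\ell$ be any nonzero linear form, and let $i$ be the first index with $\ell|_{L_i}\ne0$. For small $\delta$, the sign of $\ell(x_\Phi(\delta))$ is $\varepsilon_i\sgn\ell(v_{a_i})$. We denote it by $\sgn\ell(\Phi)$. It is a linear function of the step vector:
\begin{equation}\label{eq:sign}
 \sgn\ell(\Phi)=\sum_{a=(L,L'):\ \ell|_L=0}\sgn\ell(v_a)\,e_a(\Phi).
\end{equation}
In particular, $x_\Phi(\delta)$ stays in one chamber for small $\delta$. We write $s(\Phi)$ for the color of this chamber.

\begin{Definition}
The \emph{flag degree} $\fd(s)$ is the least degree of a real polynomial $P$ such that
\begin{equation}\label{eq:LP}
 s(\Phi)\,P(e(\Phi))\ge1\qquad\text{for all flags $\Phi$ with $s(\Phi)\ne0$.}
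\end{equation}
\end{Definition}

There are finitely many flags, so ``$\ge1$'' may be replaced by ``$>0$''. Theorem~\ref{thm:main} will show that $\fd(s)$ does not depend on the choices made above.

\begin{Lemma}\label{lem:lower}
For every coloring $s$, we have $\fd(s)\le\thr(s)$ and $\fd(s)\le\ar(s)$.
\end{Lemma}
\begin{proof}
The first inequality follows from~\eqref{eq:sign}. For the second, let $G$ be a linear combination of maxima of at most $r$ linear forms that realizes~$s$. For distinct forms $g_1,\dots,g_r$ we have, almost everywhere,
\[
 \nabla\max(g_1,\dots,g_r)=\sum_{i}\nabla g_i\prod_{j\ne i}\frac{1+\sgn(g_i-g_j)}2.
\]
Fix $\delta$ small enough for all flags at once. By~\eqref{eq:sign}, the vector $\nabla G(x_\Phi(\delta))$ is a polynomial of degree at most $r-1$ in $e(\Phi)$. The point $x_\Phi(\delta)=\sum_{a=(L,L')}\delta^{\dim L'}e_a(\Phi)v_a$ is linear in $e(\Phi)$. Since $G(x)=\nabla G(x)\cdot x$, the value $G(x_\Phi(\delta))$ is a polynomial of degree at most $r$ in $e(\Phi)$. It has the sign $s(\Phi)$ whenever $s(\Phi)\neq0$.
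\end{proof}

\section{Minimal realization}
\label{sec:main}

We pass from a solution of~\eqref{eq:LP} to a PC function, and from there to a CPWL function. We begin with the second passage, which is a multiplication by a suitable weight.

\begin{Lemma}\label{lem:weight}
For every coloring $s$, we have $\ar(s)\le\thr(s)+2$.
\end{Lemma}
\begin{proof}
For $N\ge1$ and $y\in\R^N$, let
\[
 w(y)\coloneqq\frac2\pi\int_0^\infty\prod_{i=1}^N(1-\cos\xi y_i)\,\frac{d\xi}{\xi^2}.
\]
Then $w(y)=0$ if some $y_i$ is zero, and $w(y)>0$ otherwise. The product expands to $\sum_c(-\frac12)^{\|c\|_1}\cos(\xi\,c\cdot y)$, where $c$ runs through $\{-1,0,1\}^N$, and the coefficients add up to zero. From $\int_0^\infty(1-\cos\xi t)\,\xi^{-2}d\xi=\pi|t|/2$ we get
\begin{equation}\label{eq:w}
 w(y)=-\sum_c\bigl(-\tfrac12\bigr)^{\|c\|_1}\,|c\cdot y|.
\end{equation}

Let $f$ be a PC function of degree $k$ that realizes~$s$. We can write $f=\sum_{|S|\le k}\lambda_S\prod_{i\in S}\mathbf 1[g_i>0]$ with nonzero affine-linear functions $g_1,\dots,g_N$. Let $g^S$ be obtained from $g=(g_1,\dots,g_N)$ by replacing $g_i$ with $\max(0,g_i)$ for all $i\in S$. Then $w(g^S)=w(g)\prod_{i\in S}\mathbf 1[g_i>0]$. Hence
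\[
 G\coloneqq\sum_{|S|\le k}\lambda_S\,w(g^S)
\]
equals $w(g)f$ almost everywhere, and so it realizes~$s$. By~\eqref{eq:w}, $G$ is a linear combination of the functions $|c\cdot g^S|$. Each of them is a CPWL function of at most $k+1$ affine-linear functions, namely of the $g_i$ with $i\in S$ and of $\sum_{i\notin S}c_ig_i$. By the theorem of Wang and Sun in dimension $k+1$, it has arity at most $k+2$.
\end{proof}

For the first passage we need an approximation lemma. Let $\mathcal D$ be the space of uniform limits, on $(\R\setminus\{0\})^m$, of linear combinations of the functions $y\mapsto\sgn(b\cdot y)$. Let $\hat\R\coloneqq\R\cup\{\infty\}$ be the one-point compactification, so that $-\infty=\infty$.

\begin{Lemma}\label{lem:approx}
Let $\Theta\colon\hat\R^m\to\R$ be continuous and odd, let $\emptyset\ne R\subseteq[m]$, and put $\alpha(y)\coloneqq\max_{i\in R}|y_i|$. Then $y\mapsto\Theta(y/\alpha(y))$ belongs to~$\mathcal D$.
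\end{Lemma}
\begin{proof}
First we recall why every continuous odd function on a unit sphere is a uniform limit of linear combinations of functions $\sgn(b\cdot y)$, a classical property of the hemispherical transform. If $\psi$ is the standard Gaussian density and $\|y\|=1$, then
\[
 \int\sgn(b\cdot y)\,\psi(b-c)\,db=\operatorname{erf}(c\cdot y/\sqrt2).
\]
All Taylor coefficients of $\operatorname{erf}$ of odd order are nonzero. By differentiating at $c=0$, we can therefore write each monomial of odd degree in $y$ as an integral of $\sgn(b\cdot y)$ against a bounded integrable density. Restrict this integral to a large cube, divide the cube into small cubes, and replace $b$ in $\sgn(b\cdot y)$ by the center of its small cube. The error is uniformly small, because the small cubes that meet a given hyperplane have uniformly small total volume. The Stone--Weierstrass theorem gives the claim.

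For $T\subseteq[m]$, let $z^T$ be obtained from $z$ by replacing the coordinates outside $T$ with~$\infty$. Then
\[
 \Theta=\sum_{S\subseteq[m]}\Theta_S,\qquad\Theta_S(z)\coloneqq\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\Theta(z^T).
\]
The function $\Theta_S$ is continuous and odd, depends only on the coordinates in $S$, and vanishes if one of them is~$\infty$. Consider $\Theta_S(y/\alpha(y))$ as a function on $\R^{S\cup R}\setminus\{0\}$. It is odd, constant on rays, and continuous where $\alpha\ne0$. If $y$ tends to a point with $\alpha=0$, then $y_i/\alpha(y)\to\infty$ for some $i\in S$, so the function tends to $0$ by uniform continuity. Thus it extends continuously, and the first part applies.
\end{proof}

\begin{Lemma}\label{lem:round}
For every coloring $s$, we have $\thr(s)\le\fd(s)$.
\end{Lemma}
\begin{proof}
Let $P$ be a solution of~\eqref{eq:LP} of degree~$k$. We round each point $x$ of a chamber to a random flag $\Phi_x$ of the same chamber, and we approximate the expectation of $P(e(\Phi_x))$ by a PC function of degree at most~$k$. Put $y_i\coloneqq\ell_i(x)$. For $\emptyset\neq S\subseteq[m]$, let $\alpha_S$ and $\beta_S$ be the maximum and the minimum of $|y_i|$ over $i\in S$.

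\textbf{Step 1: cuts.} Let $\pi_S$ be the orthogonal projection onto~$L_S$. There is a constant $0<\eta<1$ such that $\eta\,|\ell_i(x-\pi_Sx)|\le\alpha_S$ for all $i$, all $x$, and all $S\ne\emptyset$. Fix a continuous function $h\colon[0,\infty]\to[0,1]$ that equals $1$ on $[0,\eta/2]$ and $0$ on $[\eta,\infty]$. Put
\[
 \gamma_S\coloneqq h(\alpha_S/\beta_{[m]\setminus S})\quad\text{for }\emptyset\ne S\ne[m],\qquad\gamma_\emptyset\coloneqq\gamma_{[m]}\coloneqq1.
\]
Declare each $S\subseteq[m]$ to be a \emph{cut} with probability $\gamma_S$, independently. If $\gamma_S>0$, then $|y_i|<\eta|y_j|$ for all $i\in S$ and $j\notin S$. Hence the cuts form a chain, and every cut $S$ satisfies
\begin{equation}\label{eq:cut}
 \sgn\ell_j(\pi_Sx)=\sgn y_j\ne0\qquad\text{for all }j\notin S.
\end{equation}
In particular, $S$ is \emph{closed}: no $\ell_j$ with $j\notin S$ vanishes on~$L_S$. A pair $S\subsetneq T$ of consecutive cuts is called a \emph{block}.

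\textbf{Step 2: the flag.} Let $S\subsetneq T$ be closed, and let $t\in\{\pm1\}^{T\setminus S}$ be the sign vector of the forms $\ell_i$, $i\in T\setminus S$, at some point of~$L_S$. The cone
\[
 \{z\in L_S\mid t_i\ell_i(z)\ge0\text{ for all }i\in T\setminus S\}
\]
spans $L_S$, and its minimal face is~$L_T$. Choose a maximal chain of its faces. Their spans form a chain of steps from $L_T$ to $L_S$, and we orient each step towards the corresponding face. For $i\in T\setminus S$, the form $\ell_i$ then has the sign $t_i$ on the first oriented step on which it does not vanish. We fix one such oriented chain for each triple $(S,T,t)$, in such a way that replacing $t$ by $-t$ just reverses all orientations.

Let $o_{a,S,T}(t)$ be the orientation of the step $a$ in this chain. We set it to $0$ if $a$ does not occur, or if the triple is not of the above kind. This is an odd function of~$t$. We write $o_{a,S,T}(y)$ for its value at $t=(\sgn y_i)_{i\in T\setminus S}$.

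By~\eqref{eq:cut}, every block yields such a triple. Concatenating the chains of all blocks gives a flag $\Phi_x$ with $\sgn\ell_i(\Phi_x)=\sgn y_i$ for all~$i$. So $s(\Phi_x)=s(x)$, and the function
\[
 f(x)\coloneqq\mathbb E\,P(e(\Phi_x))
\]
satisfies $s(x)f(x)\ge1$ on all chambers of nonzero color.

\textbf{Step 3: factorization.} We have $e_a(\Phi_x)=\sum_{S\subsetneq T}\mathbf 1[(S,T)\text{ is a block}]\,o_{a,S,T}(y)$. Hence $f$ is a linear combination of terms
\begin{equation}\label{eq:term}
 \Pr\bigl[(S_1,T_1),\dots,(S_q,T_q)\text{ are blocks}\bigr]\prod_{j=1}^qo_{a_j,S_j,T_j}(y),\qquad q\le k.
\end{equation}
The event says that all $S_j$ and $T_j$ are cuts, and that no $Q$ with $S_j\subsetneq Q\subsetneq T_j$ is a cut. We discard the terms in which these requirements contradict each other. In the other terms, let $N(Q)$ be the number of $j$ with $S_j\subseteq Q\subseteq T_j$. By independence, the probability equals $u_1\cdots u_q$, where
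\[
 u_j\coloneqq\gamma_{S_j}^{1/N(S_j)}\,\gamma_{T_j}^{1/N(T_j)}\prod_{S_j\subsetneq Q\subsetneq T_j}(1-\gamma_Q)^{1/N(Q)}.
\]

We claim that $u_jo_{a_j,S_j,T_j}\in\mathcal D$, as a function of $y\in(\R\setminus\{0\})^m$. Drop the index $j$ and put $R\coloneqq T\setminus S$. Where $u\ne0$, the numbers $|y_i|$ with $i\in S$ are smaller than those with $i\in R$, and these are smaller than the remaining ones. So $u$ does not change if we replace $\gamma_S$, $\gamma_T$, and $\gamma_Q$ by
\[
 h(\alpha_S/\beta_R),\qquad h(\alpha_R/\beta_{[m]\setminus T}),\qquad h(\alpha_{Q\setminus S}/\beta_{T\setminus Q}),
\]
respectively; the factors $\gamma_\emptyset$ and $\gamma_{[m]}$ remain~$1$. In this form, $u\,o_{a,S,T}$ is continuous and odd on the set of all $z\in\hat\R^m$ whose coordinates in $R$ are finite and nonzero.

Furthermore, where $u\ne0$, no $\gamma_Q$ equals $1$. So the ratios of consecutive numbers $|y_i|$, $i\in R$, exceed $\eta/2$, and $\beta_R/\alpha_R\ge(\eta/2)^m$. Choose a continuous function $\kappa$ with compact support in $(0,\infty)$ that equals $1$ on $[(\eta/2)^m,1]$. Then
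\[
 \Theta(z)\coloneqq u(z)\,o_{a,S,T}(z)\prod_{i\in R}\kappa(|z_i|)
\]
extends by zero to a continuous odd function on $\hat\R^m$, and $\Theta(y/\alpha_R)=u(y)\,o_{a,S,T}(y)$. The claim follows from Lemma~\ref{lem:approx}.

Thus each term~\eqref{eq:term} is a product of at most $k$ bounded functions from~$\mathcal D$. Hence $f$ can be approximated, with uniform error less than $1$, by a polynomial of degree at most $k$ in signs of linear forms in~$x$. Its restriction to $x_0=1$ realizes~$s$.
\end{proof}

We can now state the first main result.

\begin{Theorem}\label{thm:main}
Every coloring $s$ of $\R^n$ satisfies $\fd(s)=\thr(s)$ and
\[
 \fd(s)\le\ar(s)\le\fd(s)+2.
\]
\end{Theorem}
\begin{proof}
Combine Lemmas~\ref{lem:lower}, \ref{lem:weight}, and~\ref{lem:round}.
\end{proof}

The theorem yields an algorithm. Every coloring is a polynomial in the $\sgn\ell_i$, so it is realized by a CPWL function, and $\fd(s)\le\ar(s)\le n+1$. For $k=0,\dots,n+1$, test by linear programming whether~\eqref{eq:LP} has a solution of degree at most~$k$. For the first such $k$, the number $k+1$ differs from $\ar(s)$ by at most one. There are at most $(2m)^{n+1}$ flags, so this takes polynomial time for rational forms and fixed~$n$. The system~\eqref{eq:LP} depends only on the \emph{combinatorial type} of the input, that is, on the sign vectors of the cells and the colors of the chambers.

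The next two examples show that both bounds are attained for every positive flag degree.

\begin{Example}
Let $b\colon\{\pm1\}^n\to\{\pm1\}$ and $s(x)\coloneqq b(\sgn x_1,\dots,\sgn x_n)$. Then $\thr(s)$ is the usual threshold degree of $b$, that is, the least degree of a polynomial with sign $b$ on $\{\pm1\}^n$. Indeed, at the points $(\delta\varepsilon_1,\dots,\delta^n\varepsilon_n)$ with small $\delta$, the sign of a nonzero affine-linear function is constant or equals $\pm\varepsilon_i$ for a fixed~$i$.

For $b=\varepsilon_1\cdots\varepsilon_n$, the threshold degree is $n$. The arity is $n$ as well, because inclusion--exclusion gives
\[
 \sum_{\varepsilon\in\{\pm1\}^n}\varepsilon_1\cdots\varepsilon_n\min_i(\varepsilon_ix_i)=2\sgn(x_1\cdots x_n)\min_i|x_i|.
\]
Now let $n=4q^3$ and $F\coloneqq\min_{i\le q}\max_{j\le4q^2}x_{ij}$. Up to maxima with fewer arguments, $\pm F$ is the maximum of all variables, so its minimal arity is~$4q^3$. The corresponding Boolean function has threshold degree $q$, by the one-in-a-box theorem of~\cite{MP}. So the arity of $\sgn F$ lies between $q$ and $q+2$.
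\end{Example}

\begin{Example}\label{ex:full}
For $n\ge2$, color $\R^2\times\R^{n-2}$ by $s(u,y)\coloneqq s_0(u)\sgn(y_1\cdots y_{n-2})$, with $s_0$ from Example~\ref{ex:intro}. Clearly $\thr(s)\le n-1$. We show that $\ar(s)=n+1$, which also gives $\fd(s)=n-1$.

Let $G$ realize~$s$. Rotate $u_1,u_2,u_3$ by a small generic angle to get $u'_1,u'_2,u'_3$. For small $\delta$, the points in the following sum then avoid the exceptional hyperplanes, so that
\[
 \Lambda(G)\coloneqq\sum_{\varepsilon\in\{\pm1\}^{n-1}}\sum_{j=1}^3\varepsilon_1\cdots\varepsilon_{n-1}\,G(\delta^{n-1}\varepsilon_{n-1}u'_j,\,\delta\varepsilon_1,\dots,\delta^{n-2}\varepsilon_{n-2})>0.
\]
It suffices to show that $\Lambda(M)=0$ for $M=\max(g_1,\dots,g_n)$ and small~$\delta$. Let $I_0$ be the set of indices $l$ for which $g_l(0)$ is maximal. For $1\le i\le n-2$, let $I_i$ be the set of those $l\in I_{i-1}$ for which $\varepsilon_i\,\partial g_l/\partial y_i$ is maximal. Put $M_I(u)\coloneqq\max_{l\in I}\nabla_ug_l\cdot u$. At the points in question we have $M(u,y)=M(0,y)+M_{I_{n-2}}(u)$, and therefore
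\[
 \Lambda(M)=\delta^{n-1}\sum_{\varepsilon_1,\dots,\varepsilon_{n-2}}\varepsilon_1\cdots\varepsilon_{n-2}\sum_{j=1}^3\bigl(M_{I_{n-2}}(u'_j)-M_{I_{n-2}}(-u'_j)\bigr).
\]
If $|I|\le2$, then $M_I(u)-M_I(-u)$ is linear. So the inner sum vanishes unless $|I_{n-2}|\ge3$. In that case $I_i=I_{i-1}$ for some~$i$. Reversing $\varepsilon_i$ for the first such $i$ changes none of the sets, so these terms cancel in pairs.

The argument is local at the origin. Hence there are also bounded regions of arity $n+1$.
\end{Example}

\begin{Example}\label{ex:geom}
We construct two colorings of $\R^3$ with the same combinatorial type and with arities $1$ and~$3$. Place $u_1,u_2,u_3$ from Example~\ref{ex:intro} in the plane $x_3=0$, and let $v\coloneqq(0,0,1)$. For each $i$, choose generic linear forms $g_{i1},g_{i2},g_{i3}$ that vanish at $u_i$ and have sum zero. Any three of the nine forms are independent, unless they all have the same first index. Put
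\[
 \ell_{ij}(x)\coloneqq g_{ij}(x)+\bigl(\delta-t\,g_{ij}(v)\bigr)\,u_i\cdot x.
\]
Then $C_i\coloneqq\{\ell_{i1},\ell_{i2},\ell_{i3}>0\}$ is a cone of width $O(\delta)$ around $u_i+tv$. Give the color $1$ to the $C_i$, the color $-1$ to the $-C_i$, and the color $0$ to the rest.

Take $\delta>0$ small, and compare $t=\sqrt\delta$ with $t=0$. The determinant of $\ell_{i1},\ell_{i2},\ell_{i3}$ does not depend on $t$, and all other determinants of three forms are close to fixed nonzero numbers. So the combinatorial types agree. For $t=\sqrt\delta$, the function $x_3$ realizes the coloring. For $t=0$, the argument of Example~\ref{ex:intro} excludes arity two, and Theorem~\ref{thm:main} shows that the arity is three.
\end{Example}

\section{Regions in general position}
\label{sec:gp}

\begin{Definition}
A coloring of $\R^n$ is \emph{in general position} if it is defined everywhere outside a finite geometric simplicial complex of dimension less than $n$, in which any $n+1$ or fewer vertices are affinely independent.
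\end{Definition}

For instance, take any bounded polyhedral region, triangulate it, and perturb the vertices generically by an arbitrarily small amount. The coloring by $1$ inside and $-1$ outside is then in general position.

Let $s$ be in general position. The cones over the simplices of the complex, together with the zero cone, form a simplicial fan $\Sigma$ in~$V$. We choose the forms $\ell_i$ so that the relative interior of each cone of $\Sigma$ is a union of cells. For a flag $\Phi$ and $0\le i\le d$, let $\varphi_i$ be the cell that contains $\sum_{j\le i}\delta^j\varepsilon_jv_{a_j}$ for small~$\delta$. Comparing signs, we see that $\varphi_i$ is open in $L_i$, and that
\begin{equation}\label{eq:move}
 z+t\varepsilon_iv_{a_i}\in\varphi_i\qquad\text{for every $z\in\varphi_{i-1}$ and all small $t>0$.}
\end{equation}
The \emph{state of $\Phi$ at level $i$} is the cone of $\Sigma$ whose relative interior contains~$\varphi_i$. If there is none, then we say that $\Phi$ is \emph{outside} at level~$i$. Every flag has the state $0$ at level $0$ and is outside at level~$d$. By~\eqref{eq:move}, each state of a flag is a face of its later states.

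\begin{Lemma}\label{lem:states}
Let $\Phi$ and $\Phi'$ be flags of nonzero color.
\begin{enumerate}[label=(\alph*)]
\item Suppose that they have the same state $\sigma$ at level $i-1$ and the same $i$-th oriented step. Then either they have the same state at level $i$, or they are both outside at level $i$ and $s(\Phi)=s(\Phi')$.
\item Suppose that they have the same flat $L_i$ and different states $\tau,\tau'$ at level~$i$. Then $\lin\tau+\lin\tau'=V$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $u\coloneqq\varepsilon_iv_{a_i}$, $z\in\varphi_{i-1}$, and $z'\in\varphi'_{i-1}$. If $\Phi$ has the state $\tau$ at level $i$, then by~\eqref{eq:move} the vector $u$ lies in $\lin\tau$ and has positive coordinates at the generators of $\tau$ that are not in~$\sigma$. Hence $z'+tu$ lies in the relative interior of $\tau$ for small $t$, and $\Phi'$ has the state $\tau$ as well.

By symmetry, it remains to consider the case that both flags are outside. The segment $[z,z']$ lies in the relative interior of $\sigma$. So for small $t$, the segment $[z,z']+tu$ misses all cones that do not contain~$\sigma$. It also misses every cone $\tau\supseteq\sigma$, for otherwise $u\in\tau+\lin\sigma$, and $\Phi$ would not be outside. Thus it has a convex open neighborhood $N$ that misses all cones. The coloring is constant on $N\cap\{x_0>0\}$, and this set meets the chambers of both flags.

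(b) Otherwise the generators of $\tau$ and $\tau'$ lie in a common hyperplane. By general position, they are then linearly independent. The flat $L_i$ is contained in $\lin\tau'$ and meets the relative interior of~$\tau$. This forces $\tau\subseteq\tau'$, and by symmetry $\tau=\tau'$, a contradiction.
\end{proof}

The next proof follows the pattern by which Ehrenfeucht and Haussler~\cite{EH} and Blum~\cite{Blum} turn a small decision tree into a decision list with short conditions. Here the codimension of a state takes the place of the size of a subtree.

\begin{Lemma}\label{lem:gpupper}
If $s$ is in general position, then $\fd(s)\le2q$, where $q\coloneqq\lfloor\log_2(n+2)\rfloor$.
\end{Lemma}
\begin{proof}
Let $\mathcal F$ be any nonempty set of flags of nonzero color. To \emph{impose} an oriented step means to keep only the flags that contain it. We claim that by imposing at most $q$ oriented steps, we can reach a nonempty set of flags of a single color.

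Let $c(\sigma)$ be the codimension of $\lin\sigma$ in~$V$. Suppose that all remaining flags have the same state $\sigma$ at some level $h$; initially this holds with $h=0$ and $\sigma=0$. Let $i>h$ be the first level at which some remaining flag is outside, or two remaining flags with the same flat $L_i$ have different states. At level $i-1$, every remaining flag has a state, and this state is determined by its flat~$L_{i-1}$.

Case 1: Some flag is outside at level~$i$. We impose its $i$-th oriented step. By Lemma~\ref{lem:states}(a), all flags that remain have the same color, and we stop.

Case 2: No flag is outside, and two flags with the same flat $L_i$ have different states $\tau$ and~$\tau'$. The space $\lin\tau\cap\lin\tau'$ contains $\lin\sigma$ and $L_i$. Moreover $L_i\not\subseteq\lin\sigma$, since $\sigma$ is a proper face of at least one of the two states. So Lemma~\ref{lem:states}(b) gives
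\[
 c(\tau)+c(\tau')\le c(\sigma)-1.
\]
We may assume that $c(\tau)+1\le(c(\sigma)+1)/2$, and we impose the $i$-th oriented step of the flag with state~$\tau$. By Lemma~\ref{lem:states}(a), all flags that remain have the state $\tau$ at level~$i$. We continue with $(i,\tau)$ in place of $(h,\sigma)$.

The number $c(\sigma)+1$ starts at $n+2$ and is always at least~$2$. So Case~2 occurs at most $q-1$ times, which proves the claim.

A flag contains the step $a$ with orientation $\varepsilon$ if $(e_a^2+\varepsilon e_a)/2$ equals $1$, and otherwise this expression is~$0$. So the claim gives a polynomial $Q$ of degree at most $2q$, with values $0$ and $1$ on all flags, that selects a nonempty subset of $\mathcal F$ of a single color. Start with all flags of nonzero color, remove the selected ones, and repeat. We obtain polynomials $Q_1,\dots,Q_N$ and colors $s_1,\dots,s_N$ such that each of these flags has the color $s_j$, for the first $j$ with $Q_j(e(\Phi))=1$. Then $P\coloneqq\sum_j2^{N-j}s_jQ_j$ solves~\eqref{eq:LP}.
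\end{proof}

For the matching lower bound, we build a fan that branches four ways each time the codimension is halved. We index it by nonempty words over the four letters $\pm p,\pm q$, and we write $\mu\le\nu$ if $\mu$ is a nonempty prefix of~$\nu$. Given vectors $p_i,q_i$ and a word $\nu$ of length $|\nu|=i$, we let $z_\nu\in\{\pm p_i,\pm q_i\}$ be the vector named by the last letter of~$\nu$.

\begin{Lemma}\label{lem:fan}
Let $j\ge1$ and $n\ge2^{j+1}-2$. There are vectors $p_1,q_1,\dots,p_j,q_j\in\R^n$ and pairwise disjoint finite sets $B_\nu\subset\R^n$, for $1\le|\nu|\le j$, such that the sets $A_\nu\coloneqq\bigcup_{\mu\le\nu}B_\mu$ have the following properties:
\begin{enumerate}[label=(\alph*)]
\item The subsets of the $A_\nu$ generate the cones of a simplicial fan, and $A_\nu$ is a basis of $\R^n$ if $|\nu|=j$.
\item If $|\nu|=i$, then $p_i,q_i\in\lin A_\nu$, and $z_\nu$ has positive coordinates at the elements of~$B_\nu$.
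\item Any $n$ elements of $\bigcup_\nu B_\nu$ are linearly independent.
\end{enumerate}
\end{Lemma}
\begin{proof}
\textbf{Step 1: properties (a) and (b).} Write $\R^n=E_1\oplus\dots\oplus E_j$ with $\dim E_i=2^{j+1-i}$ for $i\ge2$. Then, for all $i\ge1$,
\begin{equation}\label{eq:dims}
 \dim E_i\ge\dim E_{i+1}+\dots+\dim E_j+2.
\end{equation}
Choose independent vectors $p_i,q_i\in E_i$. Choose four full-dimensional simplicial cones in $E_i$ that contain $\pm p_i,\pm q_i$ in their respective interiors and meet pairwise only in~$0$. For $|\nu|=i$, let $B_\nu$ consist of the generators of the cone around $z_\nu$, each shifted by $\sum_{\mu<\nu}z_\mu$. Then $A_\nu$ is a basis of $E_1\oplus\dots\oplus E_i$, and (b) holds.

Let $x\ne0$ be a nonnegative combination of $A_\nu$, and let $\mu\le\nu$ be the longest prefix for which $B_\mu$ has a nonzero coefficient. The components of $x$ in $E_i$ vanish for $i>|\mu|$. For $i\le|\mu|$ they are nonzero and lie in the cone named by the $i$-th letter of~$\mu$. So $x$ determines $\mu$, and hence all its coefficients. This proves~(a).

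\textbf{Step 2: property (c).} For each word $\nu$ of length $i$, property (b) gives two linear relations, which express $p_i$ and $q_i$ in terms of~$A_\nu$. Collect them as the rows of a matrix $M$, whose columns correspond to the elements of the $B_\nu$ and to the $p_i,q_i$. The two rows of $\nu$ are independent on the columns $B_\nu$, and these columns occur only in rows of words with prefix~$\nu$. So $M$ has full row rank.

In the rows of each $\nu$, perturb the entries in the columns $A_\nu$ slightly, so that all these entries together are algebraically independent over~$\mathbb Q$. Call the result~$M'$. The rank is unchanged, so the relations $M'$ are satisfied by some configuration of vectors close to the one from Step~1. Every such configuration has property~(b). It also has property (a), because a simplicial fan remains one under small perturbations of its generators.

Let $J$ be a set of $n$ columns from the~$B_\nu$. We claim that $M'$ has full row rank even after deleting~$J$. The vectors in $J$ can then be prescribed arbitrarily, so their determinant is a nonzero polynomial on the linear space of all configurations that satisfy~$M'$. Hence a generic configuration in this space has property (c), and the lemma follows.

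After a generic scaling of the rows, the nonzero entries of $M'$ are algebraically independent. By Hall's theorem, such a matrix has full row rank if any $r$ rows together have nonzero entries in at least $r$ columns, see~\cite{Edm}. Take $r$ rows. Each of them involves exactly one of the columns $p_i,q_i$. If these columns are all different, then we are done. Otherwise two different words of the same length occur, and they have prefixes $\nu\ne\nu'$ that differ only in the last letter. The $r$ rows then involve the following disjoint sets of columns:
\begin{itemize}
\item the set $A_\nu\cup A_{\nu'}$, which has at least $n+2$ elements by~\eqref{eq:dims};
\item one column $p_i$ or $q_i$ for each row whose word is a prefix of~$\nu$;
\item the set $B_\mu$, with at least two elements, for each occurring word $\mu$ that is neither $\nu'$ nor a prefix of~$\nu$.
\end{itemize}
Each word has only two rows, so these are at least $(n+2)+(r-2)$ columns. At least $r$ of them lie outside~$J$.
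\end{proof}

\begin{Theorem}\label{thm:gp}
Let $n\ge2$, and let $r_n$ be the largest arity of a coloring of $\R^n$ in general position. Then
\[
 2\lfloor\log_2(n+2)\rfloor-2\;\le\;r_n\;\le\;2\lfloor\log_2(n+2)\rfloor+2.
\]
Without the assumption of general position, the largest arity is $n+1$.
\end{Theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:gpupper} and Theorem~\ref{thm:main}, and the last statement from Example~\ref{ex:full}.

For the lower bound, apply Lemma~\ref{lem:fan} with $j\coloneqq\lfloor\log_2(n+2)\rfloor-1$. Scale the elements of the $B_\nu$ by generic positive numbers. By (c), any $n+1$ points among them and the origin are then affinely independent. By (a), the $n$-simplices $\operatorname{conv}(\{0\}\cup A_\nu)$ with $|\nu|=j$, together with their faces, form a simplicial complex. Put $\chi(\pm p)\coloneqq1$ and $\chi(\pm q)\coloneqq-1$, and extend $\chi$ multiplicatively to words. Let $s$ be $1$ inside the simplices with $\chi(\nu)=1$, and $-1$ outside these simplices. This coloring is in general position. By Theorem~\ref{thm:main}, it suffices to show that $\thr(s)\ge2j$.

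Let $f$ be a polynomial in the signs of nonzero affine-linear functions $g_1,\dots,g_N$ that realizes~$s$. We include the equations of the exceptional hyperplanes in this list. Move $p_i$ and $q_i$ slightly within their span, so that the linear part of each $g_l$ vanishes either on the whole span or at neither of the two vectors. This preserves~(b). For $|\nu|=j$ and small $\delta$, put
\[
 x_\nu\coloneqq\sum_{\mu\le\nu}\delta^{|\mu|}z_\mu+(\delta^{j+1},\dots,\delta^{j+n}).
\]
In the basis $A_\nu$, each coordinate of $x_\nu$ at $B_\mu$ is a positive multiple of $\delta^{|\mu|}$ plus higher powers of~$\delta$. So $x_\nu$ lies in the interior of the simplex of $\nu$, and $s(x_\nu)=\chi(\nu)$. No $g_l$ vanishes at $x_\nu$, and hence
\begin{equation}\label{eq:corr}
 \sum_{|\nu|=j}\chi(\nu)f(x_\nu)>0.
\end{equation}
Looking at the lowest power of $\delta$, we see that $\sgn g_l(x_\nu)$ is either independent of $\nu$ or an odd function of the letter in one fixed position. In a product of fewer than $2j$ such signs, some position is used at most once. The function $\chi$ on the four letters is even and has sum zero. Summing over the letter in that position, we find that the product contributes $0$ to~\eqref{eq:corr}. So $f$ has degree at least~$2j$.
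\end{proof}

Note that Theorem~\ref{thm:main} depends on disregarding finitely many hyperplanes. For $n\ge2$, the region $U\coloneqq\{x_n<0\}\cup(-1,1)^n$ is realized by the PC function
\[
 \sum_i\mathbf 1[\,|x_i|<1\,]+n\,\mathbf 1[x_n<0]-n+\tfrac12
\]
of degree one, so its arity is at most three. But if $\{G>0\}=U$ holds pointwise, then the restriction of $G$ to $x_n=0$ is nonzero and has bounded support. Its gradient has a critical flag of length $n-1$, because a nonzero PC function with bounded support in positive dimension has a nonzero jump, again with bounded support. By the main theorem of~\cite{KPS}, $G$ has arity at least~$n$. We leave open how to determine the minimal arity in this pointwise sense, and how many maxima are needed for the realizations in Theorem~\ref{thm:gp}.

\end{document}
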